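\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newcommand{\bA}{\bm{A}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\blambda}{\bm{\lambda}}
\DeclareMathOperator{\diag}{\mathbf{diag}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Residual-Based Approach to Covariance Matrix Projection under a Condition Number Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Aubry, De Maio, and Pallotta on the projection of a sample covariance matrix onto the matrices with a prescribed noise floor and a bounded condition number. The theorem states that, in every unitarily invariant norm, a nearest matrix is obtained by clipping the sample eigenvalues to an interval chosen through a scalar convex problem. The proof examines the eigenvalues of the residual instead of those of the estimate. A dimension count bounds each of them separately, so that no preliminary reduction to diagonal matrices, and no majorization or pinching inequality, is needed. The argument is self-contained given the spectral theorem. It also shows that clipping controls every singular value of the residual. Brief derivations of the Frobenius and spectral norm solutions follow.
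\end{abstract}

\section{Introduction}
An adaptive radar filter inverts an estimate of the disturbance covariance matrix. When training data are scarce, the sample covariance is singular or badly conditioned, and it is natural to replace it with a matrix whose condition number is bounded and whose eigenvalues do not fall below the thermal noise level.

Such constraints have been studied under both statistical and geometric criteria. As to the first, in \cite{Won} and \cite{ML} Gaussian likelihoods are maximized, and the solutions clip the sample eigenvalues. As to the second, in \cite{TN} Tanaka and Nakata seek the nearest matrix with bounded condition number, without a noise floor. They reduce the problem to a diagonal one for norms invariant under unitary similarity, and then to a univariate one for the Ky Fan $p$-$k$ norms. They also solve the spectral and trace norm cases. In \cite{ADP}, Aubry, De Maio, and Pallotta include the noise floor and obtain a univariate convex problem for \emph{every} unitarily invariant norm. This is their main result \cite[Theorem III.3]{ADP}, and its proof rests on Mirsky's perturbation inequality \cite{Mirsky}. Later, in \cite{SWang} fast algorithms are developed for the Frobenius norm, and in \cite{RWang} the diagonal reduction is extended to smooth divergences obeying a Mirsky-type inequality. A recent survey of nearness problems is \cite{NP}.

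The derivations in \cite{TN,ADP,SWang,RWang} share one plan: they first show that the estimate may be taken to have the sample eigenvectors, and then optimize its eigenvalues. In this paper, the theorem of \cite{ADP} is proved in full without the first stage. An arbitrary feasible matrix is compared directly with a clipped one, through the eigenvalues of its residual.

The tools are classical, and the contribution is only their use to shorten the proof. They are the simplest case of Weyl's inequalities \cite{Weyl}, with its textbook proof by intersecting subspaces \cite{Horn}, and the monotonicity of absolute norms \cite{BSW}. Both are proved below. Bounding a residual term by term through Weyl's inequalities is familiar from low-rank approximation and from the minimality of the positive and negative parts of a Hermitian matrix \cite{Horn,BhatiaBook}. Moreover, approximation with the spectrum confined to a \emph{fixed} set goes back to Halmos and Bouldin; see \cite{Bhatia87,BK} for unitarily invariant norms.

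Section \ref{sec:problem} states the problem, and Section \ref{sec:derivation} solves it. Section \ref{sec:analysis} compares the argument with the earlier ones, and Section \ref{sec:conclusions} draws conclusions. The proofs are collected in the Appendix.

\section*{Notation}
Bold lower and upper case letters stand for vectors and matrices. The conjugate transpose is $(\cdot)^\dag$, the identity is $\bI$, and $\diag(\bx)$ has the entries $x_i$ of $\bx$ on its diagonal. $\mathbb{H}^N$ is the space of $N\times N$ Hermitian matrices, $\succeq$ is its semidefinite order, and $\lambda_{\min}$, $\lambda_{\max}$ are the extreme eigenvalues. The norm $\|\cdot\|$ is any norm with $\|\bU\bA\bV\|=\|\bA\|$ for all unitary $\bU,\bV$. Its gauge function is $g(\bx)=\|\diag(\bx)\|$, a norm on $\mathbb{R}^N$. Lastly, $t_+=\max\{t,0\}$.

\section{Problem Formulation}\label{sec:problem}
Fix $\sigma^2>0$ and $\kappa\geq1$. The admissible covariances in \cite{ADP} have condition number at most $\kappa$ and the form $\bM=\bR+\sigma_n^2\bI$, with $\bR\succeq\bm{0}$ and $\sigma_n^2\geq\sigma^2$. The latter requirement just says that $\bM\succeq\sigma^2\bI$. Let $\bS$ be the sample covariance divided by $\sigma^2$, and put $\bX=\bM/\sigma^2$. The projection problem is then
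\begin{equation}
\mathcal{P}_1\left\{
\begin{array}{ll}
\underset{\bX\in\mathbb{H}^N}{\min} & \|\bX-\bS\|\\
\mbox{s.t.} & \bX\succeq\bI\\
& \lambda_{\max}(\bX)\leq\kappa\,\lambda_{\min}(\bX).
\end{array}\right.
\end{equation}
In what follows, $\bS$ may be any Hermitian matrix. Write $\bS=\bU\diag(\bd)\bU^\dag$, with $\bU$ unitary and $d_1\geq\cdots\geq d_N$.

\section{Derivation of the Projection from the Eigenvalues of the Residual}\label{sec:derivation}
For $u\geq1/\kappa$, the interval $J(u)=[\max\{1,u\},\kappa u]$ is nonempty. Its point nearest to $d_i$ is
\begin{equation}
\lambda_i(u)=\min\{\kappa u,\max\{d_i,1,u\}\},
\end{equation}
and the distance $h_i(u)=|\lambda_i(u)-d_i|$ from $d_i$ to $J(u)$ equals
\begin{equation}\label{eq:h}
h_i(u)=\max\{0,\;1-d_i,\;u-d_i,\;d_i-\kappa u\}.
\end{equation}
The clipped matrix $\bX(u)=\bU\diag(\blambda(u))\bU^\dag$ has its spectrum in $J(u)$, so it is feasible for $\mathcal{P}_1$. By unitary invariance, its cost is
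\begin{equation}\label{eq:G}
G(u):=\|\bX(u)-\bS\|=g(\bh(u)).
\end{equation}
Two elementary facts show that no other candidates are needed. In the first, note that the residual eigenvalues are sorted in the order opposite to that of the $d_i$.

\begin{lemma}[Weyl]\label{lem:weyl}
Let $\bX\in\mathbb{H}^N$, and let $e_1\leq\cdots\leq e_N$ be the eigenvalues of the residual $\bE=\bX-\bS$. Then, for every $i$,
\[
\lambda_{\min}(\bX)\leq d_i+e_i\leq\lambda_{\max}(\bX).
\]
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:weyl}.\end{IEEEproof}

\begin{lemma}\label{lem:mono}
If $\bx,\by\in\mathbb{R}^N$ and $|x_i|\leq|y_i|$ for every $i$, then $g(\bx)\leq g(\by)$.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:mono}.\end{IEEEproof}

For a feasible $\bX$ and $u=\lambda_{\min}(\bX)$, Lemma \ref{lem:weyl} says that adding $e_i$ moves $d_i$ into $J(u)$. Clipping makes the shortest such move. This observation yields \cite[Theorem III.3]{ADP}.

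\begin{theorem}\label{thm:main}
The function $G$ is convex on $[1/\kappa,\infty)$ and has a lowest minimizer $u^\star$ there. The matrix
\[
\bX(u^\star)=\bU\diag(\blambda(u^\star))\bU^\dag
\]
is an optimal solution to $\mathcal{P}_1$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:main}.\end{IEEEproof}

Expression \eqref{eq:h} also shortens the computation of $u^\star$ for the two norms singled out in \cite{ADP}.

\subsection{Frobenius Norm}
Here $g$ is the Euclidean norm, and the solution is governed by the piecewise linear function
\[
\varphi(u)=\sum_{i=1}^N(u-d_i)_+-\kappa\sum_{i=1}^N(d_i-\kappa u)_+ .
\]

\begin{theorem}\label{thm:frob}
For the Frobenius norm, $u^\star=\max\{1,d_1\}/\kappa$ if $d_1\leq\kappa\max\{1,d_N\}$. Otherwise, $\varphi$ has a unique zero $u_0$, which lies in $(d_N,d_1/\kappa)$, and $u^\star=\max\{1,u_0\}$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:frob}.\end{IEEEproof}

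For $u\in(d_N,d_1/\kappa)$, let $\alpha$ be the first index with $d_\alpha<u$ and $\beta$ the last index with $d_\beta>\kappa u$. The equation $\varphi(u)=0$ then reads
\[
u=\frac{\kappa\sum_{i\leq\beta}d_i+\sum_{i\geq\alpha}d_i}{\beta\kappa^2+N-\alpha+1},
\]
which is the formula in \cite[Theorem III.4]{ADP}.

\subsection{Spectral Norm}
Here $g(\bx)=\max_i|x_i|$, so \eqref{eq:h} gives
\begin{equation}\label{eq:spec}
G(u)=\max\{0,\;1-d_N,\;u-d_N,\;d_1-\kappa u\}.
\end{equation}
The five cases of \cite[Theorem III.5]{ADP} now merge into one.

\begin{theorem}\label{thm:spec}
For the spectral norm, the optimal value of $\mathcal{P}_1$ is
\[
\delta=\max\Big\{0,\;1-d_N,\;\frac{d_1-\kappa d_N}{1+\kappa}\Big\},
\]
and $u^\star=\max\{1,d_1-\delta\}/\kappa$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:spec}.\end{IEEEproof}

\section{Comparative Analysis}\label{sec:analysis}
This section compares the proof of Theorem \ref{thm:main} with its predecessors, first by what it uses and then by what it delivers.

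\subsection{Required Tools}
The proof in \cite{ADP} shows by compactness that $\mathcal{P}_1$ is solvable. It then passes to a diagonal problem, lifts that problem by an auxiliary variable, solves the decoupled scalar problems, and obtains convexity by partial minimization. The passage to diagonal matrices quotes Mirsky's inequality
\begin{equation}\label{eq:mirsky}
g(\bm{\mu}-\bd)\leq\|\bX-\bS\|,
\end{equation}
where $\bm{\mu}$ lists the eigenvalues of $\bX$ in decreasing order. This is the deep step: the usual proof of \eqref{eq:mirsky} combines Lidskii's majorization theorem with Ky Fan's dominance theorem \cite{BhatiaBook}. Of this chain, the present proof keeps only scalar clipping and Lemma \ref{lem:mono}. A dimension count takes the place of \eqref{eq:mirsky}, the intermediate problems disappear, and the solvability of $\mathcal{P}_1$ is a by-product.

A cheaper known way to obtain a diagonal reduction such as that of \cite{TN} is pinching: one deletes the off-diagonal entries of $\bU^\dag\bX\bU$ and shows, by averaging unitary conjugates, that the cost does not grow \cite{BhatiaBook}. That step is also short, but it still requires a norm inequality between matrices that need not commute. No such inequality occurs here. The only fact used about the norm of a non-diagonal matrix is the identity $\|\bE\|=g(\be)$.

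\subsection{Strength of the Conclusion}
The key inequality \eqref{eq:key} in Appendix \ref{app:main} involves no norm. Sorting its two sides shows that, for every feasible $\bX$ and $u=\lambda_{\min}(\bX)$,
\begin{equation}
s_k(\bX(u)-\bS)\leq s_k(\bX-\bS),\quad k=1,\ldots,N,
\end{equation}
where $s_k$ is the $k$-th largest singular value. Hence the search can be restricted to the matrices $\bX(u)$ for any loss that is nondecreasing in the singular values of the residual. This includes nonconvex losses, such as the rank and the Schatten quasi-norms, although the scalar problem need not then be convex.

Neither diagonal reduction gives this conclusion, since either can raise the rank of the residual. For example, take $\kappa=3$ and
\[
\bS=\begin{bmatrix}2&0\\0&1\end{bmatrix},\qquad
\bX=\begin{bmatrix}3&1\\1&2\end{bmatrix}.
\]
The matrix $\bX$ has eigenvalues $(5\pm\sqrt5)/2$, so it is feasible, and its residual has rank one. Replacing $\bX$ by $\diag(\bm{\mu})$ or by its diagonal part produces a residual of rank two.

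\section{Conclusions}\label{sec:conclusions}
The projection theorem of \cite{ADP} has been derived, for all unitarily invariant norms, from a single observation: the eigenvalues of any feasible residual move the sample eigenvalues into an admissible interval, and clipping does so with the shortest moves. A possible subject for further work is the radar performance of the estimators defined by the nonconvex losses that the same observation covers.

\appendix

\subsection{Proof of Lemma \ref{lem:weyl}}\label{app:weyl}
\begin{IEEEproof}
Fix orthonormal eigenbases of $\bS$ and $\bE$. The eigenvectors for $d_i,\ldots,d_N$ and those for $e_1,\ldots,e_i$ span two subspaces of $\mathbb{C}^N$ whose dimensions add up to $N+1$. These subspaces therefore share a unit vector $\bx$, and
\[
\lambda_{\min}(\bX)\leq\bx^\dag\bX\bx=\bx^\dag\bS\bx+\bx^\dag\bE\bx\leq d_i+e_i.
\]
Likewise, the spans for $d_1,\ldots,d_i$ and for $e_i,\ldots,e_N$ share a unit vector $\by$, and $\lambda_{\max}(\bX)\geq\by^\dag\bX\by\geq d_i+e_i$.
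\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:mono}}\label{app:mono}
\begin{IEEEproof}
The vector $\bx$ lies in the box with vertices $(\pm y_1,\ldots,\pm y_N)$, so it is a convex combination of them. The convex function $g$ equals $g(\by)$ at every vertex, because diagonal sign matrices are unitary.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{IEEEproof}
By \eqref{eq:h}, each $h_i$ is nonnegative, continuous, and convex. Thus, for $u,v\geq1/\kappa$ and $t\in[0,1]$, Lemma \ref{lem:mono} gives
\begin{align*}
G(tu+(1-t)v)&\leq g\big(t\bh(u)+(1-t)\bh(v)\big)\\
&\leq tG(u)+(1-t)G(v).
\end{align*}
Also, $G$ is continuous, and it tends to infinity with $u$ because $h_1(u)\geq u-d_1$. Its minimizers therefore form a nonempty compact set, which has a lowest element $u^\star$.

Now let $\bX$ be feasible, and put $u=\lambda_{\min}(\bX)\geq1$. By Lemma \ref{lem:weyl}, $d_i+e_i\in[u,\kappa u]=J(u)$. Since $h_i(u)$ is the distance from $d_i$ to $J(u)$,
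\begin{equation}\label{eq:key}
|e_i|\geq h_i(u),\quad i=1,\ldots,N.
\end{equation}
Unitary invariance, Lemma \ref{lem:mono}, and \eqref{eq:G} then give
\[
\|\bX-\bS\|=g(\be)\geq G(u)\geq G(u^\star)=\|\bX(u^\star)-\bS\|.
\]
As $\bX(u^\star)$ is feasible, it is optimal.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:frob}}\label{app:frob}
\begin{IEEEproof}
No $d_i$ lies both below and above $J(u)$, so $G^2=A+B$, where
\[
A(u)=\sum_i(\max\{1,u\}-d_i)_+^2,\quad B(u)=\sum_i(d_i-\kappa u)_+^2.
\]
The function $A$ is nondecreasing, and it is constant for $u\leq\max\{1,d_N\}$. The function $B$ decreases strictly for $u\leq d_1/\kappa$ and vanishes from there on.

If $d_1\leq\kappa\max\{1,d_N\}$, the lowest minimizer of $B$ on $[1/\kappa,\infty)$, namely $\max\{1,d_1\}/\kappa$, also minimizes $A$. Hence it equals $u^\star$.

Otherwise, $G^2$ decreases strictly on $[1/\kappa,1]$, and its restriction to $[1,\infty)$ has derivative $2\varphi$. Every real $u$ satisfies $u>d_N$ or $u<d_1/\kappa$, so the continuous function $\varphi$ is strictly increasing. Since $\varphi(d_N)<0<\varphi(d_1/\kappa)$, it has a unique zero $u_0$, located between these two points, and $u^\star=\max\{1,u_0\}$.
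\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:spec}}\label{app:spec}
\begin{IEEEproof}
By \eqref{eq:spec}, the conditions $u\geq1/\kappa$ and $G(u)\leq t$ hold exactly when $t\geq\max\{0,1-d_N\}$ and
\[
\max\{1,d_1-t\}/\kappa\leq u\leq d_N+t.
\]
For such $t$ one has $d_N+t\geq1\geq1/\kappa$, so this interval is nonempty if and only if $d_1-t\leq\kappa(d_N+t)$. The least attainable $t$ is therefore $\delta$, and $u^\star$ is the left endpoint for $t=\delta$. By Theorem \ref{thm:main}, $\delta$ is also the optimal value of $\mathcal{P}_1$.
\end{IEEEproof}

\end{document}
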